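# Derandomization of Probabilistic Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct search with positive spanning sets finds an $\varepsilon$-stationary point of a smooth function of $n$ variables in $O(n^2\varepsilon^{-2})$ evaluations, whereas probabilistic direct search needs only $O(n\varepsilon^{-2})$. The second bound rests on a submartingale-like assumption, whose threshold is known to be essential. We show that the randomness is not. For each $n$, there is a fixed list of $O(n)$ directions such that the unmodified algorithm, cycling through the list with two evaluations per iteration, needs $O(n\log^2 n\,\varepsilon^{-2})$ evaluations on every smooth function that is bounded below. A suitable forcing constant improves this to $O(n\log n\,\varepsilon^{-2})$. Moreover, all but an exponentially small fraction of the realizations of the usual random directions achieve these bounds for all objective functions simultaneously. We prove a matching lower bound for uniformly drawn directions, including the logarithms. The analysis also locates the convergence threshold of every stationary ergodic sequence of polling sets.

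**Keywords:** Derivative-free optimization, Direct search, Derandomization, Submartingale-like assumption, Worst-case complexity

## 1 Introduction

We study direct search for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is bounded below and has a Lipschitz continuous gradient. At each iteration, the method compares function values along a finite set of polling directions. It multiplies the step size by $\gamma>1$ if it finds a sufficient decrease, and by $\theta<1$ otherwise.

The deterministic theory requires each polling set to span $\mathbb R^n$ positively. It guarantees $\|\nabla f\|\le\varepsilon$ within $O(n^2\varepsilon^{-2})$ evaluations [18], and no choice of positive spanning sets improves the factor $n^2$ in that bound [5]. Gratton et al. [9] reduce the factor to $n$ by polling at random. They assume that, conditionally on the past, each polling set contains a good descent direction with probability exceeding

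$$p_0=\frac{\log\theta}{\log(\gamma^{-1}\theta)}. \tag{1.2}$$

Huang and Zhang [10] ask whether this submartingale-like assumption is essential, and they prove that convergence can fail below $p_0$.

The assumption, however, makes two demands. Descent directions must be frequent, and they must remain likely whatever has happened before. The non-convergence in [10] is caused by a violation of the first demand. Is the second one needed? In particular, what remains of the convergence, and of the gain from $n^2$ to $n$, if the random seed is fixed once and for all? The existing theory does not answer this question, because its exceptional event depends on $f$.

We prove that almost everything remains. Let $L$ be the Lipschitz constant of $\nabla f$, let $\Delta=f(x_0)-\inf f$, and let the forcing function be $c\alpha^2$.

1. **One realization serves all functions** (Theorem 3.2). Draw the usual random polling sets, with parameters above the threshold. With probability at least $1-\mathrm e^{-n}$, the realization solves *every* problem (1.1), to every accuracy, in a number of evaluations whose leading term is of order
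$$\frac{n\,(c+L\log n)^2}{c}\cdot\frac{\Delta+c\alpha_0^2}{\varepsilon^2}. \tag{1.3}$$

2. **Deterministic direct search is nearly linear in the dimension** (Corollary 3.1). The bound (1.3) holds for a periodic sequence of sets $\{d,-d\}$ with period $O(n)$. To our knowledge, this is the first deterministic bound for this algorithm that improves on $n^2$. The same improvement holds for convex and strongly convex functions.

3. **The logarithms are necessary** (Theorem 4.1). For independent uniform directions, the factor $n(c+L\log n)^2/c$ is attained, for every $c$, by a function that depends on the realization. Thus, after optimizing $c$, disclosing the seed costs a factor of order exactly $\log n$.

4. **The threshold concerns frequencies alone** (Theorem 3.3 and Proposition 4.1). Apart from a boundary case, a stationary ergodic sequence of polling sets works for all problems if and only if its frequency of descent with respect to each fixed vector exceeds $p_0$.

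Submartingale-like assumptions also underlie trust-region, line-search, and subspace methods [2, 3, 15]. They are used because the gradient depends on the earlier directions. Our main tool is a deterministic inequality (Lemma 3.1) that controls this dependence: a Lipschitz gradient cannot keep turning away from a well-spread list of directions unless the iterates take long steps.

Section 2 recalls the algorithm and the related work. Section 3 proves the upper bounds, and Section 4 shows that they are tight. Section 5 closes with the questions left open.

## 2 Preliminaries

Surveys of direct search can be found in [7, 13]. Outside this class, deterministic methods with nearly linear dependence on $n$ are known. They estimate the gradient, or its direction, at a fixed point by finite differences [8] or by comparisons [20]. There are also convergent deterministic methods that examine their directions at different points with the help of line searches [14]. The algorithm below builds no gradient estimate, performs no line search, and keeps a single step size.

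On the technical side, the closest result is due to Sun and Hong [16]. Using the norm of triangular truncation, they show that cyclic coordinate descent on *quadratic* functions matches gradient descent up to a factor $\log^2 n$. Lemma 3.1 can be viewed as a nonlinear counterpart of their estimate.

### 2.1 Direct search based on sufficient decrease

**Algorithm 2.1** (Direct search based on sufficient decrease).

Choose $x_0\in\mathbb R^n$, $\alpha_0>0$, $c>0$, $\theta\in(0,1)$, and $\gamma>1$. For $k=0,1,\dots$, proceed as follows.

1. Take a polling set $\mathcal D_k\subset\mathbb R^n$.
2. If some $d\in\mathcal D_k$ satisfies $f(x_k)-f(x_k+\alpha_kd)>c\alpha_k^2$, pick any such $d$, and set $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\gamma\alpha_k$.
3. If there is no such $d$, set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

The iteration is *successful* in the first case and *unsuccessful* in the second. All our results hold for every rule of picking $d$, including complete and opportunistic polling.

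**Blanket Assumption.** *We have $n\ge2$, and each $\mathcal D_k$ is a nonempty finite set of unit vectors. The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz continuous.*

We write $g_k=\nabla f(x_k)$. For a unit vector $v$, the cosine measure is $\mathrm{cm}(\mathcal D,v)=\max_{d\in\mathcal D}d^{\mathsf T}v$. We also define

$$\lambda=\log\frac\gamma\theta,\qquad \nu=\frac{1-\theta^2}{\gamma^2-\theta^2},\qquad \omega=\frac1{2\lambda}\log\Big(1+\frac{(\gamma^2-\theta^2)\Delta}{c\alpha_0^2}\Big),$$

and the potential

$$\Phi_k=f(x_k)-\inf f+\frac{c\,\alpha_k^2}{\gamma^2-\theta^2}.$$

The next lemma collects standard facts (see [7, 9]).

**Lemma 2.1.** *Every run of Algorithm 2.1 has the following properties.*

*(a) If iteration $k$ is unsuccessful, then $-d^{\mathsf T}g_k\le(c+L/2)\alpha_k$ for all $d\in\mathcal D_k$.*

*(b) $\Phi_k-\Phi_{k+1}\ge\nu c\alpha_k^2$ for each $k$.*

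*(c) At most $p_0K+\omega$ of the first $K$ iterations are successful.*

**Proof.** Part (a) follows from $-c\alpha_k^2\le f(x_k+\alpha_kd)-f(x_k)\le\alpha_kd^{\mathsf T}g_k+L\alpha_k^2/2$.

An unsuccessful iteration decreases $\Phi_k$ by exactly $\nu c\alpha_k^2$. A successful one decreases it by at least $c\alpha_k^2[1-(\gamma^2-1)/(\gamma^2-\theta^2)]=\nu c\alpha_k^2$. This proves (b).

If $j$ of the first $K$ iterations are successful, then

$$\log(\alpha_K/\alpha_0)=\lambda(j-p_0K). \tag{2.1}$$

By (b), $c\alpha_K^2\le(\gamma^2-\theta^2)\Phi_0=c\alpha_0^2+(\gamma^2-\theta^2)\Delta$, and (c) follows. □

### 2.2 Probabilistic direct search and its convergence

Random polling sets are denoted by $\mathfrak D_k$, and $\mathcal F_{k-1}$ is the $\sigma$-algebra generated by the iterations before the $k$th. The assumption in [9] is that, for some $\kappa>0$,

$$\mathbb P\Big(\max_{d\in\mathfrak D_k}(-d^{\mathsf T}g_k)\ge\kappa\|g_k\|\ \Big|\ \mathcal F_{k-1}\Big)\ge p\quad\text{for each }k\ge0. \tag{2.2}$$

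For a given $f$, it yields $\liminf_k\|g_k\|=0$ almost surely if $p\ge p_0$. If $p>p_0$, it yields a bound of $O(\kappa^{-2}\varepsilon^{-2})$ iterations with high probability.

There are two typical choices, in both of which the sets $\mathfrak D_k$ are independent.

* **(U)** $\mathfrak D_k$ consists of $m$ independent vectors uniformly distributed on the unit sphere. Here we put $\bar p=1-2^{-m}$.
* **(S)** $\mathfrak D_k=\{\mathfrak d_k,-\mathfrak d_k\}$ with $\mathfrak d_k$ uniformly distributed on the unit sphere. Here we put $m=2$ and $\bar p=1$.

Both satisfy (2.2) for any $p<\bar p$, with $\kappa$ of order $n^{-1/2}$. For (U), the condition $\bar p>p_0$ reads $m>\log_2(1-\log\theta/\log\gamma)$. Non-convergence under the reverse strict inequality is proved in [10].

## 3 Convergence without randomness

We replace (2.2) with a condition that involves neither probabilities nor the objective function.

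**Definition 3.1** (Descent block). Let $p\in(0,1]$ and $\kappa,B>0$. A list $\mathcal D_0,\dots,\mathcal D_{M-1}$ is a *$(p,\kappa,B)$-descent block* if every unit vector $v$ satisfies

$$\#\{k<M:\ \mathrm{cm}(\mathcal D_k,v)\ge\kappa\}\ \ge\ pM \tag{3.1}$$

and

$$\sum_{k<M}\sum_{d\in\mathcal D_k}(d^{\mathsf T}v)^2\ \le\ B. \tag{3.2}$$

We will find such blocks with $M\asymp n$, $\kappa\asymp n^{-1/2}$, and $B\asymp1$.

The difficulty is that (3.1) concerns a fixed vector, while the gradient changes during the block. With steps of length $\alpha$, it can change by an amount of order $L\alpha\sqrt n$. The slopes provided by (3.1) are only of order $\varepsilon/\sqrt n$. Comparing these two quantities requires $\alpha\lesssim\varepsilon/(Ln)$, which leads back to the factor $n^2$.

In Section 3.1, we show that the change of the gradient is nearly orthogonal to most of the polling directions. Section 3.2 derives global rates, Section 3.3 applies them to the typical choices, and Section 3.4 removes independence.

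### 3.1 Analysis of one block by dyadic decomposition

The following proof uses the dyadic decomposition from the Rademacher–Menshov theorem on orthogonal series (see [12]).

**Lemma 3.1.** *Let $\mathcal D_0,\dots,\mathcal D_{M-1}$ satisfy (3.2). Let $x_0,\dots,x_M$ be points such that each $x_{k+1}-x_k$ is a scalar multiple of an element of $\mathcal D_k$. Then*

$$\Big(\sum_{k<M}\sum_{d\in\mathcal D_k}\big[d^{\mathsf T}(g_k-g_0)\big]^2\Big)^{1/2}\le BL\lceil\log_2M\rceil\Big(\sum_{k<M}\|x_{k+1}-x_k\|^2\Big)^{1/2}.$$

**Proof.** Put $\sigma_k=\|x_{k+1}-x_k\|$, and let $0\le i<i'\le M$. For each unit vector $v$, the Cauchy–Schwarz inequality and (3.2) give $[v^{\mathsf T}(x_{i'}-x_i)]^2\le B\sum_{k=i}^{i'-1}\sigma_k^2$. Hence

$$\|g_{i'}-g_i\|^2\le BL^2\sum_{k=i}^{i'-1}\sigma_k^2. \tag{3.3}$$

Let $\ell=\lceil\log_2M\rceil$ and $\pi_j(k)=2^j\lfloor k/2^j\rfloor$. For $k<M$, we have $\pi_0(k)=k$ and $\pi_\ell(k)=0$. Therefore

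$$g_k-g_0=\sum_{j=0}^{\ell-1}h_{j,k},\qquad h_{j,k}=g_{\pi_j(k)}-g_{\pi_{j+1}(k)}.$$

Fix $j$, and let $i$ be a multiple of $2^{j+1}$. For $i\le k<i+2^j$, the vector $h_{j,k}$ is zero. For $i+2^j\le k<i+2^{j+1}$, it equals $g_{i+2^j}-g_i$, which does not depend on $k$. We apply (3.2) to this fixed vector and then use (3.3), obtaining

$$\sum_{\substack{i\le k<i+2^{j+1}\\ k<M}}\ \sum_{d\in\mathcal D_k}(d^{\mathsf T}h_{j,k})^2\ \le\ B^2L^2\sum_{\substack{i\le k<i+2^j\\ k<M}}\sigma_k^2 .$$

Summation over $i$ gives $\sum_{k<M}\sum_{d\in\mathcal D_k}(d^{\mathsf T}h_{j,k})^2\le B^2L^2\sum_{k<M}\sigma_k^2$. The triangle inequality over the $\ell$ values of $j$ completes the proof. □

**Remark 3.1.** Consider one cycle of coordinate gradient descent with step $1/L$, and let $P$ be the sum of the squares of the $n$ partial derivatives it uses. The cycle decreases $f$ by at least $P/(2L)$. Lemma 3.1 with $B=1$ gives $\|g_0\|\le(1+\lceil\log_2n\rceil)\sqrt P$. Hence one cycle achieves the guaranteed decrease of a gradient step up to a factor $O(\log^2n)$ for every $L$-smooth function. This is the factor obtained in [16] for quadratics.

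From now on, let

$$\Gamma=c+L/2+BL\lceil\log_2M\rceil .$$

**Lemma 3.2.** *Suppose that $\mathcal D_k,\dots,\mathcal D_{k+M-1}$ is a $(p,\kappa,B)$-descent block and that $g_k\ne0$. Then the number of successful iterations among $k,\dots,k+M-1$ is at least*

$$pM-\frac{\Gamma^2S_k}{\kappa^2\|g_k\|^2},\qquad\text{where } S_k=\sum_{i=k}^{k+M-1}\alpha_i^2 .$$

**Proof.** Let $I$ be the set of unsuccessful indices $i$ in the block with $\mathrm{cm}(\mathcal D_i,-g_k/\|g_k\|)\ge\kappa$. By (3.1), there are at least $pM-|I|$ successes. For each $i\in I$, Lemma 2.1(a) shows that some $d_i\in\mathcal D_i$ satisfies

$$\kappa\|g_k\|\le-d_i^{\mathsf T}g_k\le(c+L/2)\alpha_i+|d_i^{\mathsf T}(g_i-g_k)| .$$

Take the Euclidean norm over $i\in I$, and apply Lemma 3.1 with $\|x_{i+1}-x_i\|\le\alpha_i$. This yields $\kappa\|g_k\|\,|I|^{1/2}\le\Gamma S_k^{1/2}$. □

### 3.2 Global rates for deterministic polling sets

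We divide the iterations into consecutive blocks of length $M$. Given $p>p_0$, define

$$\delta=\frac{p-p_0}4,\qquad Q=\frac{\Gamma^2}{\nu c\,\delta^2\kappa^2},\qquad Q'=\frac{2M}{\delta(1-\theta^2)}. \tag{3.4}$$

**Theorem 3.1.** *Let $p>p_0$, and let $N\ge1$ be an integer such that $K=NM\ge\omega/\delta$. Suppose that all but at most $\delta N$ of the first $N$ blocks are $(p,\kappa,B)$-descent blocks. Then the following hold.*

*(a) $\min_{k<K}\|g_k\|^2\le Q\Phi_0/K$.*

*(b) If $f(x_k)-\inf f\le R\|g_k\|$ for all $k$, with $R>0$, then*
$$f(x_K)-\inf f\le\max\{4QR^2,\ Q'\Phi_0\}/K .$$

*(c) If $2\mu\,(f(x_k)-\inf f)\le\|g_k\|^2$ for all $k$, with $\mu>0$, then*
$$f(x_K)-\inf f\le\Phi_0\exp\big(-K/\max\{Q/\mu,\ Q'\}\big).$$

The hypothesis of (b) holds if $f$ is convex and its initial level set lies within distance $R$ of the solution set. That of (c) holds if $f$ is $\mu$-strongly convex.

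**Proof.** Call the block starting at $k$ *productive* if $\Gamma^2S_k\ge\delta M\kappa^2\|g_k\|^2$. Let $P$ be the number of productive blocks among the first $N$. By Lemma 3.2, a descent block that is not productive contains at least $(p-\delta)M$ successes. Lemma 2.1(c) and $\omega\le\delta K$ therefore give

$$(p_0+\delta)N\ \ge\ (p-\delta)(N-\delta N-P)\ \ge\ (p-2\delta)N-P .$$

Hence $P\ge\delta N$. By Lemma 2.1(b), the potential never increases, and each productive block satisfies

$$\Phi_k-\Phi_{k+M}\ \ge\ \nu cS_k\ \ge\ \max\Big\{\frac{M}{\delta Q}\|g_k\|^2,\ \nu c\alpha_k^2\Big\}. \tag{3.5}$$

Summing (3.5) over the productive blocks proves (a).

For (b) and (c), we distinguish two cases. If $f(x_k)-\inf f\le\Phi_k/2$, then

$$\nu c\alpha_k^2\ge\frac{(1-\theta^2)\Phi_k}2=\frac{M\Phi_k}{\delta Q'}.$$

Otherwise, $\|g_k\|^2\ge\Phi_k^2/(4R^2)$ in (b), and $\|g_k\|^2\ge\mu\Phi_k$ in (c).

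In (b), each productive block thus satisfies

$$\frac1{\Phi_{k+M}}-\frac1{\Phi_k}\ge\frac{\Phi_k-\Phi_{k+M}}{\Phi_k^2}\ge\frac{M/\delta}{\max\{4QR^2,Q'\Phi_0\}} .$$

In (c), it satisfies

$$\Phi_{k+M}\le\Phi_k\exp\Big(-\frac{M/\delta}{\max\{Q/\mu,Q'\}}\Big).$$

Both conclusions follow from $PM/\delta\ge K$ and $f(x_K)-\inf f\le\Phi_K$. □

The case $M=1$ and $p=1$ is the classical theory of positive spanning sets. When no block is exceptional, the entire sequence of gradients tends to zero.

**Proposition 3.1.** *If every block is a $(p,\kappa,B)$-descent block with $p>p_0$, then $\sum_k\|g_k\|^2<\infty$.*

**Proof.** Let $z_j=\|g_{jM}\|/\alpha_{jM}$ and $\rho=LM\gamma^M$. For $jM\le k\le(j+1)M$, we have

$$\theta^M\le\alpha_k/\alpha_{jM}\le\gamma^M,\qquad\|g_k-g_{jM}\|\le\rho\,\alpha_{jM}. \tag{3.6}$$

Put $\bar z=\Gamma\gamma^M/(\kappa\sqrt\delta)$. If $z_j\le\bar z$, then $z_{j+1}\le\theta^{-M}(\bar z+\rho)$. If $z_j>\bar z$, then the block is not productive, so it contains at least $(p_0+3\delta)M$ successes. In that case, (2.1) gives $z_{j+1}\le\mathrm e^{-3\lambda\delta M}(z_j+\rho)$.

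Hence $\{z_j\}$ is bounded, and so is $\{\|g_k\|/\alpha_k\}$ by (3.6). Finally, $\sum_k\alpha_k^2<\infty$ by Lemma 2.1(b). □

### 3.3 One realization for all objective functions

We next show that $O(n)$ typical polling sets form a descent block.

**Lemma 3.3.** *Consider (U) or (S), and let $p\in(0,\bar p)$ and $\eta\in(0,1)$. There exist $\tau,B>0$ and an integer $A$, all independent of $n$, such that $\mathfrak D_0,\dots,\mathfrak D_{An-1}$ is a $(p,\tau/\sqrt n,B)$-descent block with probability at least $1-\eta^n$.*

**Proof.** Let $\mathfrak d$ be uniform on the sphere and $v$ be a unit vector. The density of $\mathfrak d^{\mathsf T}v$ is even, and it is at most $\sqrt n$ on $[0,n^{-1/2}]$. For $\tau\le1/2$ and $\kappa=\tau/\sqrt n$, the probability of $\mathrm{cm}(\mathfrak D_0,v)\ge\kappa$ is therefore at least $1-(1/2+\tau)^m$ for (U), and at least $1-2\tau$ for (S). Choose $\tau$ so that this bound is at least $p+t$, where $t=(\bar p-p)/2$.

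Let $M=An$ with $A\ge2$. We use the Vapnik–Chervonenkis inequality [4, Theorem 12.5]. It concerns a class of events that picks out at most $\Pi$ subsets from any $M$ points. With probability at least $1-8\Pi\mathrm e^{-Mt^2/32}$, the frequencies of all these events in $M$ independent trials are within $t$ of their probabilities.

Our events are $\{\mathrm{cm}(\cdot,v)\ge\kappa\}$. The subset picked out by such an event is determined by which of the $mM$ directions lie in a half-space. Half-spaces have VC dimension $n+1$, so Sauer's lemma gives $\Pi\le(\mathrm emA)^{2n}$. Thus (3.1) fails with probability at most $8(\mathrm emA)^{2n}\mathrm e^{-Ant^2/32}$.

By [17, Theorems 3.4.6 and 4.6.1], a matrix with $q$ independent rows distributed as $\sqrt n\,\mathfrak d$ has norm at most $\sqrt q+C(\sqrt n+u)$ with probability at least $1-2\mathrm e^{-u^2}$, where $C$ is absolute. Take $u=\sqrt{An}$, with $q=mM$ for (U) and $q=M$ for (S). Then (3.2) holds with $B=(1+2C)^2mA$, except with probability $2\mathrm e^{-An}$.

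For a large $A$ independent of $n$, the two failure probabilities sum to at most $\eta^n$. □

**Theorem 3.2.** *Consider (U) or (S) with $\bar p>p_0$. There are constants $A$ and $C$, depending only on this choice and on $m,\theta,\gamma$, such that the following holds for each $n\ge2$ with probability at least $1-\mathrm e^{-n}$.*

*Simultaneously for all $f$, $x_0$, $\alpha_0$, $c$, and $\varepsilon>0$, Algorithm 2.1 with the polling sets $\{\mathfrak D_k\}$ finds an iterate with $\|g_k\|\le\varepsilon$ within*

$$C\left[\frac{n(c+L\log n)^2}{c}\cdot\frac{\Delta+c\alpha_0^2}{\varepsilon^2}+n+\log\Big(1+\frac\Delta{c\alpha_0^2}\Big)\right] \tag{3.7}$$

*function evaluations. Conclusions (b) and (c) of Theorem 3.1 hold as well, with $M=An$, $Q\le Cn(c+L\log n)^2/c$, and $Q'\le Cn$. On the same event, all of this is also true for the periodic sequence $\{\mathfrak D_{k\bmod An}\}$.*

**Proof.** Let $p=(p_0+\bar p)/2$, define $\delta$ by (3.4), and apply Lemma 3.3 with $\eta=8^{-1/\delta}$. The blocks of length $M=An$ are independent. Hence more than $\delta N$ of the first $N$ blocks fail to be descent blocks with probability at most $2^N\eta^{n\delta N}=(2\cdot8^{-n})^N$. The sum of these bounds over $N\ge1$ is at most $4\cdot8^{-n}\le\mathrm e^{-n}$.

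Outside this event, which involves the polling sets only, the hypothesis of Theorem 3.1 on the blocks holds for every $N$. The case $N=1$ shows that the first block is a descent block, so the hypothesis also holds for the periodic sequence.

The bounds on $Q$ and $Q'$ follow from (3.4), since $\kappa=\tau/\sqrt n$ and $M=An$. To obtain (3.7), let $K$ be the least positive multiple of $M$ with $K\ge\max\{\omega/\delta,\,Q\Phi_0/\varepsilon^2\}$. Then Theorem 3.1(a) applies, and each iteration uses at most $m$ evaluations. □

Choice (S) satisfies $\bar p>p_0$ for all $\theta$ and $\gamma$. Fixing one good realization and using Proposition 3.1, we obtain a statement in which no probability appears.

**Corollary 3.1.** *Given $\theta\in(0,1)$ and $\gamma>1$, there are constants $A$ and $C$ with the following property. For each $n\ge2$, there exist unit vectors $d_0,\dots,d_{An-1}$ such that Algorithm 2.1 with*

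$$\mathcal D_k=\{d_{k\bmod An},\ -d_{k\bmod An}\}$$

*satisfies $g_k\to0$ and the bound (3.7) for all $f$, $x_0$, $\alpha_0$, $c$, and $\varepsilon$.*

With the other data fixed, this deterministic method needs $O(n\log^2n\,\varepsilon^{-2})$ evaluations. To reach $f(x_k)-\inf f\le\varepsilon$, it needs $O(n\log^2n\,\varepsilon^{-1})$ evaluations in the setting of Theorem 3.1(b), and $O(n\log^2n\,\log\varepsilon^{-1})$ in that of Theorem 3.1(c). No knowledge of $L$ is required for these bounds. If $c\asymp L\log n$ and $c\alpha_0^2\le\Delta$, the leading term of (3.7) becomes $O(n\log n\cdot L\Delta\varepsilon^{-2})$.

**Remark 3.2.** The list in Corollary 3.1 is chosen once for each dimension, but we do not give a formula for it. By (3.1) and (3.2), the map $v\mapsto(d_k^{\mathsf T}v)_{k<An}$ embeds $\ell_2^n$ into $\ell_1^{An}$ with bounded distortion. Such embeddings go back to Kashin [11], whose construction is also probabilistic.

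### 3.4 Convergence under a weaker assumption

Theorem 3.1 makes no use of independence. Let $\{\mathfrak D_k\}$ now be any stationary ergodic sequence of $m$-tuples of unit vectors. Examples include irreducible finite Markov chains in equilibrium and periodic sequences with a uniformly random phase. Such sequences need not satisfy (2.2) for any $p>0$. For a unit vector $v$, define

$$p(v)=\mathbb P\big(\mathrm{cm}(\mathfrak D_0,v)>0\big).$$

**Theorem 3.3.** *Suppose that $p(v)>p_0$ for every unit vector $v$. Then, almost surely, Algorithm 2.1 satisfies $\liminf_k\|g_k\|=0$ and $\min_{k<K}\|g_k\|=O(K^{-1/2})$ simultaneously for all $f$, $x_0$, $\alpha_0$, and $c$.*

**Proof.** For each $v$, there is a $\kappa_v>0$ with $\mathbb P(\mathrm{cm}(\mathfrak D_0,v)\ge2\kappa_v)>p_0$. Cover the sphere by finitely many open balls with centers $v_i$ and radii $\kappa_{v_i}$. Let $\kappa$ be the least radius, and let $p>p_0$ be smaller than each of the corresponding probabilities.

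Call a window of $M$ consecutive polling sets *good* if, for every $i$, at least $pM$ of them satisfy $\mathrm{cm}(\cdot,v_i)\ge2\kappa_{v_i}$. The cosine measure is 1-Lipschitz in $v$, so a good window is a $(p,\kappa,mM)$-descent block. By Birkhoff's ergodic theorem, we can fix $M$ such that a window is not good with probability $q<\delta$.

For $0\le r<M$, consider the windows starting at $r,r+M,r+2M,\dots$. By Birkhoff's theorem for the $M$-fold shift, the fraction of them that are not good converges almost surely to a limit $q_r$. By ergodicity, the average of $q_0,\dots,q_{M-1}$ equals $q$. Hence, almost surely, $q_r<\delta$ for some $r$.

For each $j\ge0$, Theorem 3.1(a) then applies, for all large $N$, to the run that starts at iteration $r+jM$. This gives both conclusions. □

## 4 Tightness of the results

We first show that $p_0$ cannot be lowered in Theorem 3.3. The proof is the random series argument of Huang and Zhang [10], combined with the ergodic theorem.

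**Proposition 4.1.** *Let $\{\mathfrak D_k\}$ be stationary and ergodic, with $p(v)<p_0$ for some unit vector $v$. Let $f(x)=(1+(v^{\mathsf T}x)^2)^{1/2}$. Then, almost surely, for all sufficiently large $t$, the run from $x_0=-tv$ satisfies $\inf_k\|g_k\|\ge2^{-1/2}$.*

**Proof.** Let $Y_k=\mathbb 1(\mathrm{cm}(\mathfrak D_k,v)\le0)$ and $U_k=\prod_{i<k}\gamma^{1-Y_i}\theta^{Y_i}$. Almost surely, $k^{-1}\log U_k\to\lambda(p(v)-p_0)<0$, so $\sum_kU_k<\infty$. Take $t\ge1+\alpha_0\sum_{k\ge0}U_k$.

As long as $v^{\mathsf T}x_k\le-1$, the vector $-g_k$ is a positive multiple of $v$. By convexity, $Y_k=1$ then makes iteration $k$ unsuccessful. Induction gives $\alpha_k\le\alpha_0U_k$ and $v^{\mathsf T}x_k\le-1$ for all $k$. □

We now turn to the logarithms in (3.7). They are absent when $f$ is fixed before the directions are drawn [9]. They cannot be removed when $f$ is chosen afterwards.

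**Theorem 4.1.** *Consider (U) with $m\ge2$. There exist $c_0>0$ and $n_0$, depending only on $m,\theta,\gamma$, with the following property. Let $n\ge n_0$, let $c,\alpha_0,L,\Delta>0$, and let $0<\varepsilon\le\min\{L\alpha_0,\sqrt{L\Delta/2}\}$. Let $K$ be a positive integer with*

$$K\le\min\Big\{c_0\,\frac{n(c+L\log n)^2}{c}\cdot\frac\Delta{\varepsilon^2},\ \exp(n^{1/5})\Big\}. \tag{4.1}$$

*Then, with probability at least $1-\exp(-n^{1/5})$, there is a function $f$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$ for which Algorithm 2.1 has $\|g_k\|\ge\varepsilon$ for all $k\le K$.*

We will prescribe the whole run and then interpolate it by a smooth function, as is done for stochastic gradient descent in [6]. The prescribed gradient cancels the slopes of the current polling directions. Spreading this cancellation over about $\log n$ time scales saves a factor $\log n$ in the Lipschitz constant.

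Two lemmas are needed. The first is the extension theorem of Wells [19], in the explicit form of [1].

**Lemma 4.1** ([1, Theorem 3.4]). *Let $Y\subset\mathbb R^n$ be finite. Suppose that $F:Y\to\mathbb R$ and $G:Y\to\mathbb R^n$ satisfy, for all $y,y'\in Y$,*

$$F(y')\le F(y)+\tfrac12(G(y)+G(y'))^{\mathsf T}(y'-y)+\tfrac L4\|y'-y\|^2-\tfrac1{4L}\|G(y')-G(y)\|^2. \tag{4.2}$$

*Let $\psi(x)=\min_{y\in Y}\{F(y)+G(y)^{\mathsf T}(x-y)+\frac L2\|x-y\|^2\}$, and let $\mathrm{conv}$ denote the convex envelope. Then $f=\mathrm{conv}(\psi+\frac L2\|\cdot\|^2)-\frac L2\|\cdot\|^2$ has an $L$-Lipschitz gradient, and $f=F$ and $\nabla f=G$ on $Y$.*

The function $\min\psi+\frac L2\|\cdot\|^2$ is a convex minorant of $\psi+\frac L2\|\cdot\|^2$. Hence this extension satisfies

$$\inf f\ \ge\ \min\psi=\min_{y\in Y}\Big\{F(y)-\frac{\|G(y)\|^2}{2L}\Big\}. \tag{4.3}$$

The second lemma is a standard estimate of Johnson–Lindenstrauss type. A proof is included in Appendix A.

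**Lemma 4.2.** *Let $w_1,\dots,w_N$ be independent and uniform on the unit sphere of $\mathbb R^q$. For $z\in\mathbb R^N$ and $\eta\in(0,1]$,*

$$\mathbb P\Big(\Big|\big\|\textstyle\sum_lz_lw_l\big\|^2-\|z\|^2\Big|>\eta\|z\|^2\Big)\le2\exp(-q\eta^2/16).$$

**Proof of Theorem 4.1.** We may take $x_0=0$. Fix a unit vector $v$, write $\mathfrak D_k=\{\mathfrak d_{k,1},\dots,\mathfrak d_{k,m}\}$, and put $s_{k,i}=\sqrt n\,v^{\mathsf T}\mathfrak d_{k,i}$. These variables are independent and symmetric with variance 1. Their even moments are at most those of a standard Gaussian. Define

$$J=\lfloor\tfrac14\log_2n\rfloor,\qquad H=2^J,\qquad b=\frac\varepsilon{\sqrt n},\qquad a=\frac{C_1b}{LJ},$$

so that $n^{1/4}/2<H\le n^{1/4}$. The constant $C_1\ge1$ will be fixed in Step 5. The letter $C$ denotes constants that depend on $m,\theta,\gamma$ but not on $C_1$. The constants $c_0$ and $n_0$ are chosen last.

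*Step 0. Large forcing constants.* Suppose that $8ca>b$, that is, $c>LJ/(8C_1)$. Let $K_1=\lfloor c\Delta/(4mb^2)\rfloor$. Then $K\le K_1$ if $c_0$ is small, and $K_1\ge n$ if $n$ is large. By Bernstein's inequality [17, Theorem 2.8.1], we have $\sum_{k<K_1}\sum_is_{k,i}^2\le2mK_1$ with probability at least $1-2\mathrm e^{-n/C}$.

Let $f(x)=h(v^{\mathsf T}x)$, where $h(0)=0$ and

$$h'(t)=\min\big\{\varepsilon,\ \max\{0,\ \varepsilon+L(t+\Delta/(2\varepsilon))\}\big\}.$$

This function is convex, its gradient is $L$-Lipschitz, and $\inf f=-\Delta/2-\varepsilon^2/(2L)\ge-\Delta$. If $f(x_k)\ge-\Delta/2$, then $g_k=\varepsilon v$. A successful step along $\mathfrak d_{k,i}$ then satisfies

$$c\alpha_k^2<f(x_k)-f(x_{k+1})\le\alpha_kb|s_{k,i}|,$$

so it decreases $f$ by at most $b^2s_{k,i}^2/c$. By induction, $f(x_k)\ge-2mK_1b^2/c\ge-\Delta/2$ for all $k\le K_1$. This proves the theorem in this case.

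From now on, assume that $8ca\le b$. For large $n$ and small $c_0$, the hypotheses give

$$a\le\alpha_0\qquad\text{and}\qquad4ca^2K\le\Delta. \tag{4.4}$$

*Step 1. The prescribed run.* Define a deterministic sequence of step sizes as follows. Call $k$ *marked* if $\alpha_k\le a$. Set $\alpha_{k+1}=\gamma\alpha_k$ if $k$ is marked, and $\alpha_{k+1}=\theta\alpha_k$ otherwise. Let $k_0$ be the first marked index. Then $\alpha_k>\theta a$ for all $k$, and $\alpha_k\le\gamma a$ for $k\ge k_0$. In particular, consecutive marked indices differ by at most $C$.

Let $\sigma=-\mathbb E\min\{s_{0,1},s_{0,2}\}$. By the inequalities of Jensen and Hölder,

$$\sigma=\tfrac12\mathbb E|s_{0,1}-s_{0,2}|\ge\tfrac12\mathbb E|s_{0,1}|\ge\tfrac12(\mathbb Es_{0,1}^4)^{-1/2}>\tfrac14 .$$

For each marked $k<K$, toss an independent auxiliary coin that shows heads with probability $2c\alpha_k/(b\sigma)\le1$. On heads, let $i_k$ minimize $s_{k,i}$ over $i\in\{1,2\}$. On tails, let $i_k=1$. The run will accept the direction $\mathfrak d_{k,i_k}$, and $\mathbb E(bs_{k,i_k})=-2c\alpha_k$.

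We work with arrays indexed by rows $0\le k<K$ and columns $1\le i\le m$. They carry the Euclidean inner product, with standard basis $\{E_{k,i}\}$. Define the prescribed slopes $\beta$ and the residuals $r$ by

$$\beta=-2c\sum_{k<K\text{ marked}}\alpha_kE_{k,i_k},\qquad r=\beta-bs .$$

Then $|r_{k,i}|\le b(1+|s_{k,i}|)$. For marked $k$, the variables $r_{k,i_k}$ are independent and centered, with sub-Gaussian norm at most $Cb$.

The trial points will be described by the arrays

$$\xi^{k,i}=\alpha_kE_{k,i}+\sum_{l<k\text{ marked}}\alpha_lE_{l,i_l}.$$

We call $\xi^{k,i}$ a *node of date $k$*. The zero array, which describes $x_0$, is also a node, and we give it the date $k_0$.

Consider two distinct nodes $\xi,\xi'$ with dates $k,k'$, and put $\zeta=\xi'-\xi$ and $T=|k'-k|$. The array $\zeta$ vanishes in all rows outside the closed interval between $k$ and $k'$. In the rows strictly between them, it coincides with $\pm\sum_{l\text{ marked}}\alpha_lE_{l,i_l}$. We claim that

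$$a^2(T+1)\le C\|\zeta\|^2. \tag{4.5}$$

To see this, suppose that $k\le k'$, and combine three observations.

* The array $\zeta$ is nonzero, and each nonzero entry has modulus greater than $\theta a$.
* At least $(k'-\max\{k,k_0\})/C-1$ marked indices lie strictly between $k$ and $k'$.
* If $k<k_0$, then $\zeta$ has an entry of modulus $\alpha_k$, and $\alpha_k^2>a^2\theta^{-2(k_0-k-1)}\ge a^2(k_0-k)/C$.

*Step 2. Concentration of the slopes.* We require, for all $(k,i)$ and all intervals $I$ of rows, that

$$|s_{k,i}|\le\frac{\sqrt H}J,\qquad\sum_{l\in I}\sum_is_{l,i}^2\le2m\max\{|I|,H\}, \tag{4.6}$$

and

$$\Big|\sum_{l\in I\text{ marked}}\alpha_lr_{l,i_l}\Big|\le\frac{ab}J\max\{|I|,H\}. \tag{4.7}$$

By the inequalities of Hoeffding and Bernstein [17, Theorems 2.6.3 and 2.8.1], each of these conditions fails with probability at most $2\exp(-H/(CJ^2))$. There are at most $CK^2$ conditions, and $K\le\exp(n^{1/5})$. For large $n$, they therefore all hold with probability at least $1-\frac12\exp(-n^{1/5})$.

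We assume these conditions below. Since $\sqrt H\ge J$ for large $n$, they imply

$$|r_{k,i}|\le\frac{2b\sqrt H}J,\qquad\sum_{l\in I}\sum_ir_{l,i}^2\le6mb^2\max\{|I|,H\}. \tag{4.8}$$

*Step 3. Cancellation over $J$ time scales.* Let $\chi(t)=\min\{1,\max\{0,2-|t|\}\}$ and $H_j=2^jH$. For each date $k$, define an array $u^k$ by

$$u^k_{l,i}=\phi(l-k)\,r_{l,i},\qquad\text{where }\ \phi(t)=\frac1J\sum_{j=0}^{J-1}\chi(t/H_j).$$

The function $\phi$ takes values in $[0,1]$, is nonincreasing in $|t|$, and equals 1 on $[-H,H]$.

The weight $\chi((l-k)/H_j)$ is supported on an interval of at most $4H_j$ rows. Thus (4.8) gives

$$\|u^k\|\le\frac{Cb}J\sum_{j<J}\sqrt{H_j}\le\frac{CbH}J. \tag{4.9}$$

When $k$ is replaced by $k'$, this weight changes by at most $\min\{1,T/H_j\}$, and only on two such intervals. Summing two geometric series, and using (4.5) and $b/(aJ)=L/C_1$, we obtain

$$\|u^{k'}-u^k\|\le\frac{Cb}J\sum_{j<J}\min\Big\{\sqrt{H_j},\frac T{\sqrt{H_j}}\Big\}\le\frac{Cb\sqrt T}J\le\frac{CL}{C_1}\|\zeta\|. \tag{4.10}$$

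We also claim that

$$|\langle r-u^k,\zeta\rangle|\le\frac{CL}{C_1}\|\zeta\|^2. \tag{4.11}$$

Row $l$ enters this inner product with the weight $1-\phi(l-k)$. If $T\le H$, all relevant weights vanish, and there is nothing to prove.

Let $T>H$. Row $k$ contributes nothing. Row $k'$ contributes at most $Cb\sqrt T\|\zeta\|/J$ by (4.8). On the rows strictly between $k$ and $k'$, the weights are monotone with values in $[0,1]$. They are therefore a nonnegative combination of indicators of intervals, with coefficients summing to at most 1. By (4.7), these rows contribute at most $abT/J$. Now (4.11) follows from (4.5).

*Step 4. Passing to $\mathbb R^n$.* Let $W$ be the linear map that sends $E_{k,i}$ to the projection of $\mathfrak d_{k,i}$ on $v^\perp$. To a node $\xi$ of date $k$, associate the point, value, and gradient

$$y=\sum_{l,i}\xi_{l,i}\mathfrak d_{l,i}=\frac{\langle s,\xi\rangle}{\sqrt n}\,v+W\xi,\qquad F=\langle\beta,\xi\rangle,\qquad G=\varepsilon v+Wu^k .$$

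Condition on $s$ and the coins, which determine all the nodes and all the arrays $u^k$. Then $WE_{k,i}=(1-s_{k,i}^2/n)^{1/2}w_{k,i}$, where the $w_{k,i}$ are independent and uniform on the unit sphere of $v^\perp$. Moreover, $s_{k,i}^2/n\le1/H$ by (4.6). By Lemma 4.2 with $\eta=1/H$, any fixed array $z$ satisfies

$$\big|\|Wz\|^2-\|z\|^2\big|\le\frac2H\|z\|^2 \tag{4.12}$$

except with probability $2\exp(-(n-1)/(16\sqrt n))$.

For each ordered pair of distinct nodes, we impose (4.12) on the five arrays

$$\zeta,\qquad u^k,\qquad u^{k'}-u^k,\qquad\|\zeta\|u^k\pm\|u^k\|\zeta .$$

For large $n$, these at most $CK^2$ conditions all hold with conditional probability at least $1-\frac12\exp(-n^{1/5})$.

Let $(y',F',G')$ be associated with $\xi'$. Then $\|y'-y\|^2\ge\|W\zeta\|^2\ge\|\zeta\|^2/2$, so distinct nodes give distinct points. By polarization, (4.9), and (4.5),

$$\big|(Wu^k)^{\mathsf T}W\zeta-\langle u^k,\zeta\rangle\big|\le\frac2H\|u^k\|\|\zeta\|\le\frac{Cb}J\|\zeta\|\le\frac{CL}{C_1}\|\zeta\|^2 .$$

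The definitions give $G'-G=W(u^{k'}-u^k)$ and

$$F'-F-G^{\mathsf T}(y'-y)=\langle r,\zeta\rangle-(Wu^k)^{\mathsf T}W\zeta .$$

Combining these facts with (4.10) and (4.11), we find a constant $C_2\ge1$, independent of $C_1$, such that

$$\|G'-G\|\le\frac{C_2L}{C_1}\|y'-y\|,\qquad|F'-F-G^{\mathsf T}(y'-y)|\le\frac{C_2L}{C_1}\|y'-y\|^2. \tag{4.13}$$

*Step 5. The objective function.* Set $C_1=8C_2$. Since $\frac18+\frac1{16}+\frac1{256}<\frac14$, the bounds (4.13) imply (4.2). Let $f$ be the extension given by Lemma 4.1.

At each node, $\|G\|^2=\varepsilon^2+\|Wu^k\|^2$. By (4.9) and (4.12), we have $\|Wu^k\|\le C\varepsilon n^{-1/4}$, so $\varepsilon^2\le\|G\|^2\le2\varepsilon^2$ for large $n$. Also, $F\ge-2ca^2K\ge-\Delta/2$ by (4.4). Hence (4.3) yields $\inf f\ge-\Delta/2-\varepsilon^2/L\ge-\Delta$, while $f(x_0)=0$.

It remains to check that Algorithm 2.1 follows the prescribed run. Suppose that it has done so before iteration $k<K$. Its trial points are then the points of the nodes $\xi^{k,i}$, and

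$$f(x_k+\alpha_k\mathfrak d_{k,i})-f(x_k)=\alpha_k\beta_{k,i}.$$

This difference is $-2c\alpha_k^2$ if $k$ is marked and $i=i_k$, and it is zero otherwise. Thus iteration $k$ is as prescribed, under any polling rule. All of $x_0,\dots,x_K$ are points of nodes, so $\|g_k\|\ge\varepsilon$ for $k\le K$.

The construction succeeds with probability at least $1-\exp(-n^{1/5})$. The existence of such an $f$ is a property of the polling sets alone, so the auxiliary coins can be discarded. □

**Remark 4.1.** Suppose that $c\alpha_0^2\le\Delta$, and that $\varepsilon$ is not so small that the second term in (4.1) is active. Then Theorem 4.1 matches the leading term of (3.7) in all of $n$, $c$, $L$, $\Delta$, and $\varepsilon$. Since $(c+L\log n)^2\ge4cL\log n$, no forcing constant brings the worst case of a typical realization below the order $n\log n\cdot L\Delta\varepsilon^{-2}$.

## 5 Conclusion

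The submartingale-like assumption of probabilistic direct search combines a threshold with a condition on conditional probabilities. The threshold is essential, but the conditional probabilities can be replaced by frequencies with respect to fixed vectors. As a consequence, one fixed list of $O(n)$ directions reduces the factor $n^2$ of deterministic direct search to $n\log^2n$, or to $n\log n$ with a suitable forcing constant. For a typical realization of independent uniform directions, both orders are exact.

Three questions are not settled here. We have no explicit construction of the list. Our lower bound does not exclude that a specially designed sequence avoids the logarithm. Finally, Theorem 3.3 and Proposition 4.1 do not cover the boundary case $\min_vp(v)=p_0$.

## References

[1] D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 274:3003–3032, 2018.

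[2] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 24:1238–1264, 2014.

[3] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 169:337–375, 2018.

[4] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, New York, 1996.

[5] M. Dodangeh, L. N. Vicente, and Z. Zhang. On the optimal order of worst case complexity of direct search. *Optim. Lett.*, 10:699–708, 2016.

[6] Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. In *Proceedings of the 37th International Conference on Machine Learning*, 2020.

[7] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

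[8] G. N. Grapiglia. Quadratic regularization methods with finite-difference gradient approximations. *Comput. Optim. Appl.*, 85:683–703, 2023.

[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[10] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. Manuscript, 2024. Revised version: arXiv:2606.01320, 2026.

[11] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[12] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, Providence, 1989.

[13] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Rev.*, 45:385–482, 2003.

[14] S. Lucidi and M. Sciandrone. On the global convergence of derivative-free methods for unconstrained optimization. *SIAM J. Optim.*, 13:97–116, 2002.

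[15] L. Roberts and C. W. Royer. Direct search based on probabilistic descent in reduced spaces. *SIAM J. Optim.*, 33:3057–3082, 2023.

[16] R. Sun and M. Hong. Improved iteration complexity bounds of cyclic block coordinate descent for convex problems. In *Advances in Neural Information Processing Systems 28*, 2015. arXiv:1512.04680.

[17] R. Vershynin. *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge University Press, Cambridge, 2018.

[18] L. N. Vicente. Worst case complexity of direct search. *EURO J. Comput. Optim.*, 1:143–153, 2013.

[19] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 8:135–152, 1973.

[20] C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454, 2024.

## A Proof of Lemma 4.2

**Proof.** We may assume that $\|z\|=1$. Let $V_l=\sum_{i\le l}z_iw_i$ and $Z_l=\|V_l\|^2-\sum_{i\le l}z_i^2$. Then

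$$Z_l-Z_{l-1}=2z_lV_{l-1}^{\mathsf T}w_l .$$

Let $\tau$ be the first $l$ with $|Z_l|>\eta$, and let $\tau=N$ if there is none. For $l\le\tau$, we have $\|V_{l-1}\|^2\le1+\eta\le2$.

Comparison with Gaussian moments gives $\mathbb E\exp(x^{\mathsf T}w_l)\le\exp(\|x\|^2/(2q))$ for every fixed $x$. Hence, on the event $\{l\le\tau\}$ and for every real $t$,

$$\mathbb E\big(\mathrm e^{t(Z_l-Z_{l-1})}\mid w_1,\dots,w_{l-1}\big)\le\exp(4t^2z_l^2/q).$$

By the tower property, $\mathbb E\,\mathrm e^{tZ_\tau}\le\exp(4t^2/q)$. Markov's inequality with $t=\pm q\eta/8$ now yields

$$\mathbb P(|Z_N|>\eta)\le\mathbb P(|Z_\tau|>\eta)\le2\exp(-q\eta^2/16).\qquad\square$$
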